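# Memory and Outlier Robustness in $L_1$-Based Adaptive Identification with Saturated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-norm is used in adaptive identification to resist outliers, and algorithms are made recursive so that old data can be discarded. We study how far these two aims are compatible. The model is a saturated regression with $d$ parameters in a known compact convex set, bounded regressors, and a known noise law whose density is locally bounded below. An unknown number $K_n$ of the first $n$ outputs are replaced arbitrarily. For continuous saturation, and without excitation, a weighted recursion with forgetting has accumulated absolute regret $O(\sqrt d\,K_n+\sqrt{dn\log n})$. We then ask for the least $\Gamma$ such that an algorithm storing $M$ bits has expected regret at most $\Gamma\,\mathbb EK_n+\sqrt n\log^2n$. For Gaussian noise, well-conditioned persistently exciting regressors with bounded kurtosis, large horizons $n\ge8^d$, and all $M\ge\log^{16}n$, the answer is $\Theta(1+\sqrt d/\log M)$. In this regime, polynomial memory improves the recursion's factor $\sqrt d$ by at most $O(\log d)$, and dimension-free robustness requires $\exp(\Omega(\sqrt d))$ bits.

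## I. Introduction

Outputs that are observed accurately only inside a known range arise in sensing, econometrics and judicial sentencing. Such records may also contain gross errors. This is a principal reason for estimating by least absolute deviations [1], and for weighting the deviations so that a few influential regressors cannot dominate the fit [2], [3].

For systems under feedback, Zhang and Guo [4] proved convergence of an $\ell_2$-based recursion under the excitation condition of Lai and Wei [5]. Zheng and Guo [6] obtained the $\ell_1$ counterpart, the two-step weighted least absolute deviation (TSWLAD) algorithm, with accumulated absolute regret $O(\sqrt{n\log n})$. Quantized outputs are treated in [7]. The theorems in these papers assume that every observation follows the model. In [6], robustness is supported by experiments, and the choice of robust weights is left for future work. This raises two questions. How should the weights be chosen, and how robust can any recursive algorithm be?

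Related results restrict either the contamination or the data. Randomly tampered binary outputs are studied in [8], oblivious outliers with independent Gaussian regressors in [9], and outliers at random times in [10]. For linear contextual bandits with a known corruption level $K$, He et al. [11] use inverse-uncertainty weights to obtain regret $d\sqrt n+dK$ up to logarithms. Liu et al. [12] improve the second term to $\sqrt d\,K$, again up to logarithms, for a fixed action set and an adversary who does not see the current action. Paes Leme et al. [13] obtain $O(K+d\log n)$ in contextual search without stochastic noise, by an algorithm that retains the whole history.

Concerning memory, robust streaming regression with error $O(\sqrt\epsilon)$ at contamination rate $\epsilon$ is possible for Gaussian regressors [14]. Memory lower bounds for uncontaminated problems appear in [15], [16], and lower bounds for robust estimation by statistical queries in [17]. To our knowledge, no published result determines the memory needed for a regret that is linear in the number of outliers with a given coefficient. We call this coefficient the *outlier gain*.

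Under the standing assumptions of Section II, our contributions are the following.

1. We give a recursion with outlier gain $O(\sqrt d)$ for continuous saturation and arbitrary bounded adapted regressors. The gain has no logarithmic factor, and the number of outliers need not be known. A second step gives consistent parameter estimates under an $\ell_1$ excitation condition. By contrast, TSWLAD has no finite gain with a remainder of order $\sqrt n$ times a power of $\log n$.

2. For Gaussian noise, large horizons $n\ge8^d$ and remainder $\sqrt n\log^2n$, every algorithm with $M\ge\log^{16}n$ bits has gain $\Omega(1+\sqrt d/\log M)$. This holds for a known periodic input and needs no computational hypothesis.

3. In the same regime, a second algorithm attains this bound for every $M$, provided the regressors satisfy second and fourth moment conditions on windows.

Section II states the problem, algorithms and theorems, and Section III contains the proofs. Section IV compares the new recursion with TSWLAD on an example. Section V concludes.

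## II. The main results

### A. Problem formulation

The uncontaminated output follows the model of [6]:

$$
y^\circ_{k+1}=S_k(\phi_k^{\mathrm T}\theta+\varepsilon_{k+1}),\qquad
S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k.\end{cases}\tag{1}
$$

Let $\{\mathcal F_k\}$ be a filtration to which the noise is adapted. The algorithm receives an arbitrary $\mathcal F_{k+1}$-measurable record $y_{k+1}$. Put

$$\iota_{k+1}=\mathrm I[y_{k+1}\ne y^\circ_{k+1}],\qquad K_n=\sum_{k<n}\iota_{k+1}.$$

The times and values of the outliers may depend on $\theta$, on the past and on the current noise. Later regressors may depend on the outliers.

The performance of a predictor $\hat y_{k+1}$ is measured by its accumulated regret

$$\mathcal R_n=\sum_{k<n}\big|S_k(\phi_k^{\mathrm T}\theta)-\hat y_{k+1}\big|.$$

Upper bounds on $\mathcal R_n$ also bound the weighted regret of [6], whose weights are at most one. We say that an algorithm has *gain* $\Gamma\ge0$ with *remainder* $B\sqrt n$ if

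$$\mathbb E\mathcal R_n\le\Gamma\,\mathbb EK_n+B\sqrt n\tag{2}$$

for every admissible parameter and every contamination.

**Definition 1.** An *$M$-bit algorithm* has a state $W_k\in\{0,1\}^M$, with $W_0$ fixed. Its prediction $\hat y_{k+1}$ is a function of $(W_k,\phi_k,S_k)$ and the current noise law. Its next state is a function of these and $y_{k+1}$. The functions may depend on $k$, on the horizon $n$, and on a random seed independent of the data.

Thus only the information carried between steps is counted. Computation within a step is unrestricted.

### B. Notations and assumptions

**Notations.** The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. For $A\succ0$, put $\|x\|_A^2=x^{\mathrm T}Ax$. The projection onto the set $D$ below in this norm is $\Pi_A$; it is nonexpansive in the same norm. Logarithms are natural, and

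$$\Lambda_n=\sqrt{n\log(n+1)},\qquad \mu_n=\min_{\|w\|=1}\sum_{k<n}|\phi_k^{\mathrm T}w|.$$

**Assumption 1.** The regressor $\phi_k\in\mathbb B$ is $\mathcal F_k$-measurable, and $\theta$ lies in a known compact convex set $D\subseteq\mathbb B$.

**Assumption 2.** The thresholds are known and $\mathcal F_k$-measurable. They satisfy $L_k\le l_k\le u_k\le U_k$, $L_k<U_k$, and $\max\{l_k,-u_k\}\le G$ for a constant $G\ge1$.

**Assumption 3.** The conditional distribution function $F_{k+1}$ of $\varepsilon_{k+1}$ given $\mathcal F_k$ is known, with $F_{k+1}(0)=1/2$. It has a density satisfying $f_{k+1}\ge h$ on $[-G-1,G+1]$, for a known constant $h>0$.

Up to a change of units, these are essentially the assumptions of [6]. They imply $h\le1/4$. The next assumption is needed only for the second algorithm.

**Assumption 4.** The densities are $H$-Lipschitz on $[-G-1,G+1]$. There are a known integer $N\ge1$ and a known $\kappa\ge1$ such that, almost surely, for all $j\ge0$ and all unit vectors $w$,

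$$\frac1N\sum_{k=jN}^{(j+1)N-1}(\phi_k^{\mathrm T}w)^2\ge\frac1{\kappa d},\qquad
\frac1N\sum_{k=jN}^{(j+1)N-1}(\phi_k^{\mathrm T}w)^4\le\frac\kappa{d^2}.\tag{3}$$

The *Gaussian model* is the special case in which $D=\mathbb B$, each $F_{k+1}$ is standard normal, and $S_k$ clips to $[-1,1]$. The *cube input* runs periodically through the points $x/\sqrt d$, $x\in\{-1,1\}^d$. It satisfies (3) with $N=2^d$ and $\kappa=3$.

### C. Adaptive identification algorithms

For $z\in[-1,1]$, define

$$\tau_k(z)=\min\{\max\{z,l_k\},u_k\},$$

$$s_{k+1}(z)=F_{k+1}(\tau_k(z)-z)-\mathrm I\big[y_{k+1}\le\tau_k(z),\ y_{k+1}<U_k\big].$$

This is a version of the corrected sign innovation of [6], and $|s_{k+1}(z)|\le1$.

**Algorithm 1 (weighting with forgetting).**

*Step 1.* Start from $A_0=I$ and $\theta_0\in D$. Predict $\hat y_{k+1}=S_k(\phi_k^{\mathrm T}\theta_k)$ and compute

$$
\begin{aligned}
t_k&=\|\phi_k\|_{A_k^{-1}},\qquad b_k=\frac1{\max\{t_k,t_k^2\}},\qquad \rho_k=\frac{h\min\{t_k,1\}}{4d},\\
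A_{k+1}&=(1-\rho_k)A_k+hb_k\phi_k\phi_k^{\mathrm T},\\
\theta_{k+1}&=\Pi_{A_{k+1}}\big\{\theta_k+b_kA_{k+1}^{-1}\phi_k\,s_{k+1}(\phi_k^{\mathrm T}\theta_k)\big\},
\end{aligned}\tag{4}
$$

with $b_k=0$ when $\phi_k=0$.

*Step 2.* Start from $\lambda_0=1$ and put $\lambda_k^+=\lambda_k/(1-\rho_k/2)$. If $\lambda_k^+\ge2$, call $k+1$ a checkpoint, store $(\theta_{k+1},A_{k+1})$, and set $\lambda_{k+1}=1$. Otherwise set $\lambda_{k+1}=\lambda_k^+$. Let $\mathcal T_n$ consist of $n$ and the checkpoints before $n$. The parameter estimate is

$$\hat\theta_n\in\arg\min_{x\in D}\sum_{j\in\mathcal T_n}\|x-\theta_j\|_{A_j}.\tag{5}$$

**Remark 1.** Weights of the form $1/t_k$ are familiar from bounded-influence regression [3], online Lewis weights [18] and [11]. They bound the displacement caused by one outlier. The additional ingredient here is forgetting at a rate proportional to $t_k/d$. It removes that displacement as the displacement affects predictions, so one outlier has a bounded total cost. Step 1 takes $O(d^2)$ operations and one projection. Step 2 is not needed for prediction, and we show below that $|\mathcal T_n|\le1+\frac32\log(n+1)$.

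The second algorithm spends additional memory on nonlinear instruments. They are supplied by the following lemma, in which $C$ depends only on $\kappa$.

**Lemma 1.** Let $1\le m\le\sqrt d$. There are $p\le Ce^{2m}d^4$ and measurable maps $\psi:\mathbb B\to\mathbb Z^p$ and $\psi^*:\mathbb B\to\mathbb R^p$ such that $g_w(x)=\psi^*(w)^{\mathrm T}\psi(x)$ satisfies

$$\big|g_w(x)-\sin(mw^{\mathrm T}x/\kappa)\big|\le\frac1{3\kappa^2d},\qquad w,x\in\mathbb B.\tag{6}$$

Each map takes at most $(Cd^2)^d$ values, and the entries of $\psi$ have modulus at most $Ce^{2m}d^3$.

Fix a horizon $n$ and a $1/n$-net $D_n\subseteq D$ with at most $(3n)^d$ points. Let $[\,\cdot\,]_n$ round each entry to the nearest multiple of $1/(nd)$.

**Algorithm 2 (instruments of order $m$).**

*Step 1.* Start from $\bar\theta_0\in D_n$ and put $z_k=\phi_k^{\mathrm T}\bar\theta_k$. Let $\bar\theta_{k+1}$ be a point of $D_n$ nearest to $\Pi_I\{\bar\theta_k+n^{-1/2}\phi_ks_{k+1}(z_k)\}$. Form the linearized output

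$$\eta_{k+1}=z_k+\frac{s_{k+1}(z_k)}{f_{k+1}(\tau_k(z_k)-z_k)}.$$

*Step 2.* Divide time into consecutive epochs $I_0,I_1,\dots$ of lengths $n_i=2^iN$, and choose $\vartheta_0\in D_n$. During $I_i$, predict $S_k(\phi_k^{\mathrm T}\vartheta_i)$ and accumulate $\sum\psi(\phi_k)[\eta_{k+1}]_n$ and $\sum\psi(\phi_k)[\phi_k]_n^{\mathrm T}$. At the end of the epoch, use these two sums to compute

$$\vartheta_{i+1}\in\arg\min_{x\in D_n}\max_{w\in\mathbb B}\Big|\sum_{k\in I_i}g_w(\phi_k)\big([\eta_{k+1}]_n-[\phi_k]_n^{\mathrm T}x\big)\Big|,\tag{7}$$

and then erase them.

The use of a preliminary estimate follows [4], [6]. We make no claim about the running time of (7).

### D. The main theorems

The first theorem needs no excitation.

**Theorem 1.** Under Assumptions 1–3, suppose that $L_k=l_k$ and $U_k=u_k$. Then Algorithm 1 satisfies, almost surely for all large $n$,

$$\mathcal R_n\le\frac{\sqrt d}h\,(2K_n+13\Lambda_n).$$

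For every $n\ge1$, it also satisfies $\mathbb E\mathcal R_n\le\frac{\sqrt d}h(2\mathbb EK_n+14\Lambda_n)$. For a given horizon, the latter bound is attained by an implementation with $O(d^2\log(2dn))$ bits.

**Theorem 2.** Under Assumptions 1–3, there is an absolute constant $C$ such that, almost surely for all large $n$,

$$\mu_n\|\hat\theta_n-\theta\|\le\frac{C\sqrt d}h\,(K_n+\Lambda_n).$$

In particular, $\hat\theta_n\to\theta$ almost surely on the event that $K_n+\Lambda_n=o(\mu_n)$.

**Remark 2.** The ratio $K_n/\mu_n$ cannot be avoided. In the Gaussian model with deterministic regressors, let $w$ attain $\mu_n$ and let $0<a\le1$. By maximal coupling, the data under either of $\theta=\pm aw$ can be given the law of the data under $\theta=0$, with $\mathbb EK_n\le a\mu_n/\sqrt{2\pi}$. Under one of the two parameters, any estimator then errs by at least $a$ with probability at least $1/2$. The condition $\Lambda_n=o(\mu_n)$ is weaker than persistent excitation, but stronger than the condition used in [6] for clean data.

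We next show that the dependence on dimension is forced by limited memory.

**Theorem 3.** Consider the Gaussian model with the cube input. Let $M,B\ge1$ and $n\ge\max\{8^d,1024dB^2\}$. If an $M$-bit algorithm satisfies (2), then

$$\Gamma\ge c\Big(1+\frac{\sqrt d}{\log(2BM)}\Big),$$

where $c>0$ is absolute. It suffices that (2) hold for contaminations that act independently at different times and do not depend on the algorithm's state.

**Theorem 4.** Under Assumptions 1–4, suppose that $L_k=l_k$ and $U_k=u_k$. For $1\le m\le\sqrt d$, Algorithm 2 uses at most $Ce^{2m}d^6\log(n+1)$ bits and satisfies

$$\mathbb E\mathcal R_n\le\frac{C\sqrt d}m\Big(\mathbb EK_n+\sqrt{nd\log(2d)}\Big)+2N,$$

where $C$ depends only on $h$, $H$ and $\kappa$.

To combine these results, work in the Gaussian model with remainder $\sqrt n\log^2n$. Let $\Gamma_{\rm all}(M)$ be the infimum of the gains that an $M$-bit algorithm can guarantee for all regressors satisfying Assumption 1. Define $\Gamma_{\rm reg}(M)$ in the same way for regressors that also satisfy (3) with $N=2^d$ and $\kappa=3$.

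**Corollary 1.** There are absolute constants $c,C,n_0>0$ such that, for all $d\ge1$, $n\ge\max\{n_0,8^d\}$ and $M\ge\log^{16}n$,

$$c\Big(1+\frac{\sqrt d}{\log M}\Big)\le\Gamma_{\rm reg}(M)\le C\Big(1+\frac{\sqrt d}{\log M}\Big),$$

$$\Gamma_{\rm reg}(M)\le\Gamma_{\rm all}(M)\le C\sqrt d.$$

**Remark 3.** In this range, if $M$ is polynomial in $d$, the gain of Algorithm 1 is optimal within a factor $O(\log d)$. Under (3), a gain independent of $d$ is possible exactly when $\log M=\Omega(\sqrt d)$. The lower bound uses a long horizon and a small fraction of outliers, so it does not conflict with the dimension-free $O(\sqrt\epsilon)$ guarantee of [14].

## III. Proofs of the main theorems

We first establish five lemmas. Lemmas 1, 2 and 5 are proved in the Appendix.

**Lemma 2.** Under Assumptions 1–3, let $z\in[-1,1]$ be $\mathcal F_k$-measurable and put $e=\phi_k^{\mathrm T}\theta-z$. Then, almost surely,

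$$s_{k+1}(z)=\gamma e+\xi_{k+1}+\zeta_{k+1},\qquad \gamma=\int_0^1f_{k+1}(\tau_k(z)-z-te)\,dt\ge h.$$

Here $|\zeta_{k+1}|\le\iota_{k+1}$. Given $\mathcal F_k$, the variable $\xi_{k+1}$ has mean zero and lies in an interval of length one.

**Lemma 3.** In Algorithm 1,

$$\sum_{k<n}\rho_k\le\frac32\log(n+1),\qquad 2\,\#\{k<n:t_k>1\}\le\frac{\sqrt{6d}}h\Lambda_n.$$

*Proof of Lemma 3.* Put $x=hb_kt_k^2=4d\rho_k\le1/4$. Then

$$\frac{\det A_{k+1}}{\det A_k}=(1-\rho_k)^d\Big(1+\frac x{1-\rho_k}\Big)\ge\Big(1-\frac x4\Big)(1+x)\ge e^{x/3}.$$

Since $t_k\ge\|\phi_k\|/\|A_k\|^{1/2}$, we have $\|A_{k+1}\|\le\|A_k\|+h\|A_k\|^{1/2}$. Hence $\|A_{k+1}\|^{1/2}\le\|A_k\|^{1/2}+h/2$, and $\det A_n\le(n+1)^{2d}$. This gives the first inequality.

Each index with $t_k>1$ has $\rho_k=h/(4d)$. Their number is therefore at most $\min\{n,6d\log(n+1)/h\}\le\sqrt{6d/h}\,\Lambda_n$. The second inequality follows from $h\le1/4$. ∎

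The next lemma uses the square root of the usual quadratic Lyapunov function. On this scale, each outlier costs at most one.

**Lemma 4.** Fix $r>0$. In Algorithm 1, put

$$e_k=\phi_k^{\mathrm T}(\theta-\theta_k),\qquad Z_k=\big(\|\theta-\theta_k\|_{A_k}^2+r^2\big)^{1/2}.$$

Then

$$Z_{k+1}\le Z_k-\frac12\Big(\rho_kZ_k+\frac{hb_ke_k^2}{Z_k}\Big)+\Delta_k,\qquad
\Delta_k=\frac{r\rho_k}2+\frac1r+\iota_{k+1}+\nu_{k+1},\tag{8}$$

where $\nu_{k+1}$ is a martingale difference whose conditional range has length at most one.

*Proof of Lemma 4.* Write $V_k=Z_k^2-r^2$ and $s=s_{k+1}(\phi_k^{\mathrm T}\theta_k)$. Nonexpansiveness of the projection and (4) give

$$V_{k+1}\le(1-\rho_k)V_k+hb_ke_k^2-2b_ke_ks+b_k^2s^2\phi_k^{\mathrm T}A_{k+1}^{-1}\phi_k.$$

The last term is at most $b_k^2t_k^2/(1-\rho_k)\le2$. Also $b_k|e_k|\le b_kt_k\sqrt{V_k}\le Z_k$. Apply Lemma 2 and set $\nu_{k+1}=-b_ke_k\xi_{k+1}/Z_k$. We obtain

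$$Z_{k+1}^2-Z_k^2\le-\rho_kZ_k^2-hb_ke_k^2+\rho_kr^2+2+2Z_k(\iota_{k+1}+\nu_{k+1}).$$

Now use $Z_{k+1}-Z_k\le(Z_{k+1}^2-Z_k^2)/(2Z_k)$ and $Z_k\ge r$. ∎

For $T\subseteq\{1,\dots,d\}$, let $\chi_T(x)=\prod_{i\in T}x_i$ be the Walsh function on $\{-1,1\}^d$. The following lemma is a form of Méla's construction [19].

**Lemma 5.** For every integer $m\ge1$, there is $Q:\{-1,1\}^d\to\mathbb R$ such that $2^{-d}\sum_x|Q(x)|\le2m$ and every Walsh coefficient of $\sum_ix_i-Q(x)$ has modulus at most $m2^{-m}$.

The last lemma says that a small state cannot detect a weak signal that is spread over many directions. Related arguments for communication constraints appear in [15], [20].

**Lemma 6.** Let $\{q_v\}$ be a finite family in $\mathbb R^N$ such that

$$\operatorname{avg}_v(q_v^{\mathrm T}w)^2\le\omega_1\|w\|^2\ \text{ for all }w,\qquad \max_v\|q_v\|^2\le\omega_2\le1.$$

Let $Y_1,\dots,Y_J$ be independent, with law $\mathcal N(q_v,I)$ under $\mathbb P_v$ and $\mathcal N(0,I)$ under $\mathbb P_0$. Let $X_0$ be constant, and let $X_j\in\{0,1\}^M$ be a function of $(j,X_{j-1},Y_j)$. Then the total variation distance between the laws of $(X_1,\dots,X_J)$ under $\mathbb P_v$ and $\mathbb P_0$, averaged over $v$, is at most

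$$\sqrt\omega+4\omega,\qquad\text{where }\omega=J(3\omega_1M+2\omega_2^2).$$

*Proof of Lemma 6.* The likelihood ratio of one vector is

$$\ell_v(Y)=e^{q_v^{\mathrm T}Y-\|q_v\|^2/2}=1+q_v^{\mathrm T}Y+R_v(Y),$$

where $\mathbb E_0R_v^2=e^{\|q_v\|^2}-1-\|q_v\|^2\le\omega_2^2$. The states form a Markov chain under each law. Their likelihood ratio is therefore $\prod_j(1+\pi_j)$, where

$$\pi_j=\mathbb E_0[\ell_v(Y_j)-1\mid X_{j-1},X_j].$$

The $\pi_j$ are martingale differences under $\mathbb P_0$.

Suppose that $Y$ is standard Gaussian, $E$ is an event of positive probability, and $\bar y=\mathbb E[Y\mid E]$. Jensen's inequality gives

$$e^{\|\bar y\|^2}\le\mathbb E[e^{\bar y^{\mathrm T}Y}\mid E]\le e^{\|\bar y\|^2/2}/\mathbb P(E),$$

so $\|\bar y\|^2\le2\log(1/\mathbb P(E))$. Given $X_{j-1}$, the next state partitions the values of $Y_j$ into at most $2^M$ cells. Hence $\bar Y_j=\mathbb E_0[Y_j\mid X_{j-1},X_j]$ satisfies $\mathbb E_0\|\bar Y_j\|^2\le2M\log2$. Since $\bar Y_j$ does not depend on $v$,

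$$\operatorname{avg}_v\mathbb E_0\pi_j^2\le4\omega_1M\log2+2\omega_2^2\le\omega/J.$$

Finally,

$$\Big(1-\prod_j(1+\pi_j)\Big)_+\le\Big|\sum_j\pi_j\Big|+4\sum_j\pi_j^2.$$

Indeed, if some $|\pi_j|>1/2$, the right side exceeds one. Otherwise use $\log(1+x)\ge x-x^2$ and $1-e^x\le-x$. The $\mathbb P_0$-expectation of the left side is the total variation distance. Orthogonality of the $\pi_j$ and Jensen's inequality complete the proof. ∎

***Proof of Theorem 1.*** Take $r=\sqrt{n/\log(n+1)}$. By Lemma 3,

$$\sum_{k<n}\Big(\frac{r\rho_k}2+\frac1r\Big)\le\frac74\Lambda_n.\tag{9}$$

When $0<t_k\le1$, we have $\rho_khb_k=h^2/(4d)$. The arithmetic–geometric mean inequality then gives

$$\frac12\Big(\rho_kZ_k+\frac{hb_ke_k^2}{Z_k}\Big)\ge\frac h{2\sqrt d}|e_k|.$$

Summing (8) and using $Z_0-Z_n\le2$, we find

$$\frac h{2\sqrt d}\sum_{k<n,\ t_k\le1}|e_k|\le2+\frac74\Lambda_n+K_n+\sum_{k<n}\nu_{k+1}.$$

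For the remaining indices, use $|e_k|\le2$ and Lemma 3. Since $S_k$ is 1-Lipschitz and $4\le5\Lambda_n$,

$$\mathcal R_n\le\sum_{k<n}|e_k|\le\frac{\sqrt d}h\Big(2K_n+11\Lambda_n+2\sum_{k<n}\nu_{k+1}\Big).\tag{10}$$

Taking expectations proves the mean bound. By the Azuma–Hoeffding inequality, $\sum_{k<n}\nu_{k+1}>\Lambda_n$ has probability at most $(n+1)^{-2}$. The Borel–Cantelli lemma gives the almost sure bound.

For finite precision, modify each update in two ways. First, round $A_{k+1}$ to a fixed grid and add a small multiple of $I$, so that the total change $E_k$ satisfies $0\preceq E_k\preceq(4n)^{-2}I$. Second, move $\theta_{k+1}$ by at most $\frac12(n+1)^{-2}$ to a fixed net in $D$.

Determinants only increase and $\|A_k\|^{1/2}\le k+1$ still holds, so Lemma 3 is unchanged. The state occupies $O(d^2\log(2dn))$ bits. The two modifications increase $Z_{k+1}$ by at most $1/n$. They therefore add at most $2\le3\Lambda_n$ inside the parentheses in (10). ∎

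***Proof of Theorem 2.*** Keep the same $r$. The checkpoints divide $[0,n)$ into blocks $[i,j)$ with $j\in\mathcal T_n$. Since $\rho_k\le1/16$, we have $1\le\lambda_k^+\le64/31$. Every block therefore satisfies

$$\sum_{i\le k<j}\rho_k\le\frac32,\qquad\prod_{i\le k<j}(1-\rho_k)\ge e^{-8/5}\ge\frac15.$$

A block ending at a checkpoint has $\prod(1-\rho_k/2)\le1/2$, and so $\sum\rho_k\ge1$. With Lemma 3, this proves the bound on $|\mathcal T_n|$ in Remark 1.

By (8), $\lambda_k^+Z_{k+1}\le\lambda_kZ_k+\lambda_k^+\Delta_k$. On each block this telescopes to

$$\lambda_{j-1}^+Z_j\le Z_i+\sum_{i\le k<j}\lambda_k^+\Delta_k.$$

The factor on the left is at least two when $j<n$, and at least one when $j=n$. Summing over the blocks gives

$$\sum_{j\in\mathcal T_n}Z_j\le Z_0+\sum_{k<n}\lambda_k^+\Delta_k\le C(K_n+\Lambda_n).\tag{11}$$

The last inequality holds with probability at least $1-(n+1)^{-2}$. It follows from $Z_0\le2+r$, from (9), and from the Azuma–Hoeffding inequality, because $\lambda_k^+$ is bounded and $\mathcal F_k$-measurable.

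On each block, $A_j\succeq\frac h5\sum_{i\le k<j}b_k\phi_k\phi_k^{\mathrm T}$. The sum of $1/b_k=4d\rho_k/h$ over its indices with $0<t_k\le1$ is at most $6d/h$. By the Cauchy–Schwarz inequality, for every $w\in\mathbb R^d$,

$$\sum_{i\le k<j,\ t_k\le1}|\phi_k^{\mathrm T}w|\le\frac{\sqrt{30d}}h\|w\|_{A_j}.\tag{12}$$

Take $w=\hat\theta_n-\theta$. By (5) and the triangle inequality, $\sum_j\|w\|_{A_j}\le2\sum_jZ_j$. Combine this with (11) and (12), and use Lemma 3 for the indices with $t_k>1$. The result is

$$\mu_n\|w\|\le\sum_{k<n}|\phi_k^{\mathrm T}w|\le\frac{C\sqrt d}h(K_n+\Lambda_n).$$

The Borel–Cantelli lemma finishes the proof. ∎

***Proof of Theorem 3.*** Put $N=2^d$ and $a=32B/\sqrt n$. Let $m\ge1$ be the least integer for which

$$\epsilon:=am2^{-m}\le(2000nM)^{-1/2}.\tag{13}$$

Then $m\le C\log(2BM)$ for an absolute constant $C$.

*The contamination.* For $v\in\{-1,1\}^d$, take $\theta=av$, which lies in $\mathbb B$. At the regressor $x/\sqrt d$, the best prediction is $z_v(x)=av^{\mathrm T}x/\sqrt d\in[-1,1]$. The second moment of $v^{\mathrm T}x/\sqrt d$ over the cube is $1$, and its fourth moment is at most $3$. Hölder's inequality gives

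$$\|z_v\|_1:=\sum_x|z_v(x)|\ge Na/2.\tag{14}$$

With $Q$ from Lemma 5, define

$$q_v(x)=z_v(x)-\frac a{\sqrt d}Q(v_1x_1,\dots,v_dx_d)=\sum_Tc_T\chi_T(v)\chi_T(x),\qquad|c_T|\le\epsilon.$$

Independently at each time, couple the latent output, whose law is $\mathcal N(z_v(x),1)$, maximally with a variable of law $\mathcal N(q_v(x),1)$. Record the clipped value of the second variable. The two differ with probability at most $|z_v(x)-q_v(x)|/\sqrt{2\pi}$. Since $N\lceil n/N\rceil\le2n$,

$$\mathbb E_vK_n\le2amn/\sqrt d.\tag{15}$$

*The information in the state.* Fix the seed of the algorithm, and let $J=\lfloor n/N\rfloor$. Let $Y_j\in\mathbb R^N$ collect the contaminated variables of period $j$ before clipping, and put $X_j=W_{jN}$. Orthogonality of the Walsh functions gives

$$\operatorname{avg}_v(q_v^{\mathrm T}w)^2=\sum_Tc_T^2(\chi_T^{\mathrm T}w)^2\le N\epsilon^2\|w\|^2,\qquad\|q_v\|^2\le N^2\epsilon^2.$$

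By (13) and $N^3\le n$, we have $N^3\epsilon^2\le1/2000$. Thus Lemma 6 applies with

$$\omega\le n\epsilon^2(3M+2N^3\epsilon^2)\le1/400.$$

Let $\hat Y_j\in\mathbb R^N$ collect the predictions in period $j$. This vector is a function of the independent variables $X_{j-1}$ and $Y_j$. The laws of $Y_j$ under $\mathbb P_v$ and $\mathbb P_0$ are at distance at most $\|q_v\|/\sqrt{2\pi}<0.01$. Hence the average distance between the corresponding laws of $\hat Y_j$ is at most $0.06+0.01<1/4$.

*The regret.* Consider the events $E_v=\{\|\hat Y_j-z_v\|_1<\|z_v\|_1\}$. Since $z_{-v}=-z_v$, the events $E_v$ and $E_{-v}$ are disjoint. Therefore $\operatorname{avg}_v\mathbb P_0(E_v)\le1/2$, and so $\operatorname{avg}_v\mathbb P_v(E_v)\le3/4$. By (14),

$$\operatorname{avg}_v\mathbb E_v\mathcal R_n\ge JNa/8\ge na/16.\tag{16}$$

This holds for every seed, and hence also after averaging over the seed. Since $B\sqrt n=na/32$, inequalities (2), (15) and (16) imply $\Gamma\ge\sqrt d/(64m)$.

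Finally, repeat the argument with $q_v=0$. Then $\mathbb E_vK_n\le na$ and (16) still holds, so $\Gamma\ge1/32$. The two bounds together prove the theorem. ∎

***Proof of Theorem 4.*** Here $C$ depends only on $h,H,\kappa$. The state consists of two points of $D_n$ and, after multiplication by $nd$, of $p(d+1)$ integers of modulus at most $Cn^2e^{2m}d^4$. Each integer needs at most $Cd\log(n+1)$ bits. This gives the memory bound.

*Linearization.* Put $\bar e_k=\phi_k^{\mathrm T}(\theta-\bar\theta_k)$. Rounding to $D_n$ increases the squared error by at most $4/n$. Hence

$$\|\theta-\bar\theta_{k+1}\|^2\le\|\theta-\bar\theta_k\|^2-2n^{-1/2}\bar e_ks_{k+1}(z_k)+5/n.$$

Sum this inequality and use Lemma 2 and $|\bar e_k|\le2$. We get

$$h\,\mathbb E\sum_{k<n}\bar e_k^2\le2\mathbb EK_n+5\sqrt n.$$

Write $\bar f_k=f_{k+1}(\tau_k(z_k)-z_k)\ge h$. In Lemma 2 we have $|\gamma-\bar f_k|\le H|\bar e_k|/2$. Consequently

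$$\eta_{k+1}=\phi_k^{\mathrm T}\theta+\frac{\xi_{k+1}}{\bar f_k}+\delta_{k+1},\qquad|\delta_{k+1}|\le\frac{H\bar e_k^2/2+\iota_{k+1}}h,$$

and so

$$\mathbb E\sum_{k<n}|\delta_{k+1}|\le C(\mathbb EK_n+\sqrt n).\tag{17}$$

*One epoch.* Fix a completed epoch $I_i$. For a sequence $(x_k)_{k\in I_i}$, define the seminorm

$$\|(x_k)\|_*=\max_{w\in\mathbb B}\Big|\sum_{k\in I_i}g_w(\phi_k)x_k\Big|.$$

Since $|g_w|\le2$, it is at most $2\sum|x_k|$. For a unit vector $w$, use the instrument $g_w$, together with (3), (6) and the inequality $x\sin(\lambda x)\ge\lambda x^2-\lambda^3x^4/6$ for $\lambda>0$. This gives

$$\|(\phi_k^{\mathrm T}w)\|_*\ge n_i\Big(\frac m{\kappa^2d}-\frac{m^3}{6\kappa^2d^2}-\frac1{3\kappa^2d}\Big)\ge\frac{mn_i}{2\kappa^2d}.\tag{18}$$

Put

$$\Omega_i=\|(\xi_{k+1}/\bar f_k)\|_*+2\sum_{k\in I_i}|\delta_{k+1}|+4.$$

Rounding changes each residual in (7) by at most $2/n$. The objective at $x$ therefore differs from $\|(\phi_k^{\mathrm T}(\theta-x))\|_*$ by at most $\Omega_i$. Comparison with a point of $D_n$ within $1/n$ of $\theta$ gives

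$$\|(\phi_k^{\mathrm T}(\theta-\vartheta_{i+1}))\|_*\le2\Omega_i+2.$$

By (18), $\|\theta-\vartheta_{i+1}\|\le Cd\,\Omega_i/(mn_i)$. By Hölder's inequality and (3), the regret in the next epoch is at most

$$\frac{2n_i\kappa^{1/4}}{\sqrt d}\|\theta-\vartheta_{i+1}\|\le\frac{C\sqrt d}m\Omega_i.\tag{19}$$

*Summation.* The first term of $\Omega_i$ is the maximum modulus of at most $(Cd^2)^d$ martingale sums with increments bounded by $2/h$. By the Azuma–Hoeffding inequality and a union bound, its mean is at most $C\sqrt{n_id\log(2d)}$. The completed epochs satisfy $\sum_i\sqrt{n_i}\le C\sqrt n$, and the first epoch contributes regret at most $2N$. Summing (19) and using (17) proves the theorem. ∎

***Proof of Corollary 1.*** We have $d\le\log n$. For $n\ge n_0$, Theorem 3 therefore applies with $B=\log^2n$, and $\log(2BM)\le2\log M$. This gives the lower bound on $\Gamma_{\rm reg}$.

For the upper bound, take $m=\min\{\sqrt d,\frac14\log M\}\ge1$ in Theorem 4. For $n\ge n_0$, the memory is at most $e^{2m}\log^8n\le M$. The remainder is at most $\sqrt n\log^2n$, because $N\le\sqrt n$.

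The inequality $\Gamma_{\rm reg}\le\Gamma_{\rm all}$ holds by definition, and Theorem 1 gives $\Gamma_{\rm all}\le C\sqrt d$. ∎

## IV. An example

We now show that weights confined between positive constants, as required in [6], cannot give TSWLAD the guarantees of Theorems 1 and 2.

Take $d=1$, $D=[-1,1]$, $\theta=0$, standard normal noise, and clipping to $[-2,2]$. Fix exponents with

$$0<\alpha<\tfrac12,\qquad1-2\alpha<\beta<1-\alpha.$$

At the times $k_j=\lceil j^{1/\beta}\rceil$, $j\ge1$, let $\phi_k=1$ and record $y_{k+1}=2$. At all other times, let $\phi_k=(k+1)^{-\alpha}$ and record the true output. Then

$$K_n=O(n^\beta),\qquad\sum_{k<n}\phi_k^2\asymp n^\beta,\qquad\mu_n\asymp n^{1-\alpha}.$$

The excitation condition of [6] holds. By Theorems 1 and 2, Algorithm 1 is strongly consistent and has regret $O(n^\beta+\Lambda_n)$ almost surely.

**Proposition 1.** In this example, run TSWLAD with any weights and step-size factors lying between positive constants. Almost surely, its estimate converges to $1$ and its regret is of order $n^{1-\alpha}$.

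*Proof of Proposition 1.* The predictions lie strictly inside the observable range. The density quotients in Step 2 of [6, Algorithm 1] lie between positive constants. That step therefore takes the form

$$\theta_{k+1}=\Pi_I(\theta_k+\delta_k),\qquad\delta_k=a_k\phi_k\operatorname{sgn}(y_{k+1}-\phi_k\theta_k),$$

where $a_k\asymp(1+\sum_{i\le k}\phi_i^2)^{-1}\asymp(k+1)^{-\beta}$ is $\mathcal F_k$-measurable.

At the clean times, the conditional mean and variance of $\delta_k$ are both $O((k+1)^{-\beta-2\alpha})$. These bounds are summable, so the series of clean increments converges almost surely. At the times $k_j$, we have $\delta_{k_j}\ge c/j$ for some $c>0$, and these increments have an infinite sum.

Put $x_k=1-\theta_k\ge0$. Then $x_{k+1}\le\max\{0,x_k-\delta_k\}$, and hence for $i<n$,

$$x_n\le\max\Big\{x_i-\sum_{k=i}^{n-1}\delta_k,\ \max_{i<j\le n}\Big(-\sum_{k=j}^{n-1}\delta_k\Big)\Big\}.$$

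The first term tends to $-\infty$ as $n\to\infty$. The second is at most the oscillation of the clean series after time $i$, which tends to zero as $i\to\infty$. Thus $\theta_n\to1$, and the regret is $\sum_{k<n}|\phi_k\theta_k|\asymp n^{1-\alpha}$. ∎

When $\alpha$ is close to $1/2$, the exponent $\beta$ can be taken arbitrarily small. On the same regressors, Algorithm 1 remains consistent under any $o(n^{1-\alpha})$ outliers.

## V. Conclusion

Weighting combined with matched forgetting gives an outlier gain of order $\sqrt d$ for continuously saturated observations, without excitation. For Gaussian noise and the horizons and memory sizes of Corollary 1, the best gain under (3) has the exact order $1+\sqrt d/\log M$.

Three questions are not settled here. For arbitrary regressors, our upper and lower bounds differ by a factor of up to order $\log M$. The lower bound uses a horizon exponential in $d$, and we do not know the tradeoff at shorter horizons. Both algorithms also assume a known noise law.

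## Appendix

*Proof of Lemma 1.* We use Krivine's tensor construction [21]. Put $\lambda=m/\kappa$ and $\epsilon=1/(3\kappa^2d)$, and define

$$\Psi(x)=\bigoplus_{j\ge0}\Big(\frac{\lambda^{2j+1}}{(2j+1)!}\Big)^{1/2}x^{\otimes(2j+1)}.$$

Define $\Psi^*$ in the same way, with an extra factor $(-1)^j$. Then $\langle\Psi^*(w),\Psi(x)\rangle=\sin(\lambda w^{\mathrm T}x)$. On $\mathbb B$, both squared norms are at most $\sinh\lambda\le e^m$.

First round $w$ and $x$ to an $\epsilon/(6m)$-net of $\mathbb B$ with at most $(18m/\epsilon)^d$ points. This changes the sine by at most $\epsilon/3$.

Next use the Johnson–Lindenstrauss lemma [22] in the following form. Given $q$ vectors of norm at most $R$ in a Hilbert space and $0<\delta<1$, there is a linear map into $\mathbb R^p$, with $p\le C\delta^{-2}\log(q+1)$, that changes all their inner products and squared norms by at most $\delta R^2$. Apply it to the images of the net under $\Psi$ and $\Psi^*$, with $\delta=\epsilon e^{-m}/3$. This costs another $\epsilon/3$ and gives $p\le Ce^{2m}d^4$. The resulting vectors have norm at most $2e^{m/2}$.

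Finally, round the vectors coming from $\Psi$ to the lattice with spacing $\epsilon e^{-m/2}/(3\sqrt p)$. This costs at most $\epsilon/3$. Let $\psi$ be their integer coordinates, and absorb the spacing into $\psi^*$. The entries of $\psi$ have modulus at most $7e^m\sqrt p/\epsilon\le Ce^{2m}d^3$. ∎

*Proof of Lemma 2.* Write $\tau=\tau_k(z)$ and $x=\phi_k^{\mathrm T}\theta+\varepsilon_{k+1}$. Assumption 2 gives $|\tau|\le G$.

If $x<\tau$, then $y^\circ_{k+1}$ equals $L_k$ or $x$, so $y^\circ_{k+1}\le\tau$ and $y^\circ_{k+1}<U_k$. If $x>\tau$, then $y^\circ_{k+1}$ equals $x$ or $U_k$, and one of these two inequalities fails. Hence the clean indicator $\mathrm I^\circ=\mathrm I[y^\circ_{k+1}\le\tau,\ y^\circ_{k+1}<U_k]$ equals $\mathrm I[x\le\tau]$ almost surely.

Set $\xi_{k+1}=F_{k+1}(\tau-\phi_k^{\mathrm T}\theta)-\mathrm I^\circ$, and let $\zeta_{k+1}$ be $\mathrm I^\circ$ minus the recorded indicator. These variables have the stated properties. The remaining term is

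$$F_{k+1}(\tau-z)-F_{k+1}(\tau-z-e)=\gamma e.$$

Both arguments lie in $[-G-1,G+1]$, so $\gamma\ge h$. ∎

*Proof of Lemma 5.* Bernstein's inequality states that a real polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le2m\max_{|t|\le1/2}|P(t)|$. By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\sigma$ on $[-\frac12,\frac12]$, of total variation norm at most $2m$, such that $\int P\,d\sigma=P'(0)$ for all such $P$. Define

$$Q(x)=\int\prod_{i=1}^d(1+tx_i)\,d\sigma(t).$$

The product is nonnegative and has mean one over the cube, so the mean of $|Q|$ is at most $2m$. The coefficient of $\chi_T$ in $Q$ is $\int t^{|T|}d\sigma$. It equals one when $|T|=1$ and vanishes for all other $|T|\le m$. For $|T|>m$, its modulus is at most $2m\cdot2^{-m-1}$. ∎
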